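# Short Proofs of the Generic Reachability Bounds for Temporal Continuous-Time Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal network runs through finitely many linear subsystems in a fixed order. For continuous-time networks in which every matrix entry is either zero or an independent parameter, Zhang, Xia and Wang gave three theorems: a reduction from structural target controllability (for two or more subsystems), a linking upper bound on the dimension of the reachable subspace, and a temporal cactus lower bound on the generic dimension of the span of all reachable states. This paper gives short, self-contained proofs of all three. The upper bound follows by exchanging one basis vector at a time. The lower bound follows from a parameter count and the evaluation of one determinant at a zero-one point, where the matrix is the identity. Neither proof uses a signed expansion over linkings, Menger's theorem, or a result from structured system theory.

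## 1. Introduction

Temporal networks model systems whose interconnections change in a prescribed order [2, 3]. Their edge weights are seldom known exactly, so one asks what the zero patterns alone imply about reachability. For a single linear system this question goes back to Lin [4]. The generic dimension of the reachable subspace was described through stems and cycles by Hosoe [5], and through linkings in a dynamic graph by Poljak [6]; see also [7].

Zhang, Xia and Wang [1] carried both descriptions over to temporal continuous-time networks, as bounds. Their proof of the upper bound replaces the matrix exponentials by structured matrices, expands minors over families of paths, and cancels the intersecting families. Their proof of the lower bound builds a multi-layer dynamic graph and applies Poljak's theorem to an auxiliary system with $nN$ states, where $n$ is the number of states and $N$ the number of subsystems. It then argues that the weight of a particular linking cannot cancel. Related constructions for switched systems appear in [8]. Our numbering of results in [1], and our comments on them, refer to the preprint of February 2023.

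In this paper we reprove the three theorems of [1], keeping their numbers. Firstly, and mainly, we prove the lower bound (Theorem 3) without dynamic graphs or linkings. Each covered vertex is assigned one vector that is polynomial in the parameters. These vectors generically lie in the span of the reachable states, and they become distinct standard basis vectors when the parameters are set to the indicator of the cactus. Secondly, we prove the upper bound (Theorem 2) by basis exchange, with no determinants. Thirdly, we include the reduction (Theorem 1). It is the reduction of [1] with an unnecessary partition removed, and we claim no new idea for it.

Several ingredients have precedents. Bounding a rank by a number of disjoint paths is classical. It is usually done with Lindström's lemma [9] or with Menger's theorem, as in [10]; see [11] for linear versions of the latter. Our Lemma 2 is such a bound. Its proof is Steinitz exchange performed in topological order, a device also found in network code construction [12]. For $N=1$, Lemma 3 is the known fact that the nonzero modes of an input-reachable system are generically controllable [13, 14], and algebraically independent parameters are a standard tool in this subject [15]. What we add is a direct proof of the temporal version of that fact, and the observation that it reduces the cactus bound to a single substitution.

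Section 2 fixes the model, and Section 3 collects elementary facts. Sections 4, 5 and 6 treat the reduction, the upper bound and the lower bound, respectively. Section 7 concludes.

**Notations:** $e_j$ is the $j$th standard basis vector. $M(k,j)$ is an entry of the matrix $M$, and $M[S,S]$ is its principal submatrix on the index set $S$. We write $\langle A|B\rangle=\sum_{k=0}^{n-1}A^k\,\mathrm{Im}\,B$. The map $\pi_T:\mathbb R^n\to\mathbb R^T$ keeps the coordinates in $T$.

## 2. Model description and definitions

Consider the system
$$\dot x(t)=A_ix(t)+B_iu_i(t),\qquad t\in[t_{i-1},t_i),\quad i=1,\dots,N,\tag{1}$$
with $A_i\in\mathbb R^{n\times n}$, $B_i\in\mathbb R^{n\times m_i}$ and durations $h_i=t_i-t_{i-1}>0$. Each matrix entry is either fixed at zero or *free*. The free entries of all subsystems are independent parameters, listed in a vector $\theta\in\mathbb R^d$. Any value of $\theta$, zero entries allowed, is called a *realization*.

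For a single system $(A,B)$, the states reachable from $0$ in any given positive time form $\langle A|B\rangle$ [16]. By variation of constants, the states that (1) can reach at $t_N$ from $x(t_0)=0$ therefore form the subspace
$$\Omega_h=\sum_{i=1}^N\Phi_i\langle A_i|B_i\rangle,\qquad \Phi_i=e^{A_Nh_N}\cdots e^{A_{i+1}h_{i+1}},\quad \Phi_N=I.\tag{2}$$
The *overall reachable set* is $\Omega=\bigcup_h\Omega_h$, and $\bar\Omega$ denotes its linear span.

**Definition 1.** System (1) is *structurally reachable* if $\Omega_h=\mathbb R^n$ for some $\theta$ and $h$. It is *structurally overall reachable* if $\Omega=\mathbb R^n$ for some $\theta$. The *generic dimensions* $\mathrm{gdim}\,\Omega_h$ and $\mathrm{gdim}\,\bar\Omega$ are the largest dimensions of these subspaces over all choices of the parameters and durations.

One may equivalently define generic dimensions as the values taken almost everywhere. We do not need this equivalence, since our upper bound holds everywhere and our lower bound almost everywhere.

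## 3. Elementary analysis

Let $W_0=0$, and let $W_i$ be the smallest $A_i$-invariant subspace containing $W_{i-1}+\mathrm{Im}\,B_i$. The following description of $\bar\Omega$ is equivalent to [1, Proposition 3].

**Lemma 1.** *For every realization, $\bar\Omega=W_N$.*

**Proof.** Let $Z_i$ be the span of the states reachable at $t_i$, over all durations, with $Z_0=0$. Then
$$Z_i=\langle A_i|B_i\rangle+\sum_{s>0}e^{A_is}Z_{i-1}.$$
The power series $y^{\mathsf T}e^{A_is}z$ vanishes for all $s>0$ exactly when $y^{\mathsf T}A_i^kz=0$ for all $k\ge0$. Hence the last sum equals $\sum_{k\ge0}A_i^kZ_{i-1}$, and $Z_i=W_i$ by induction. $\square$

Call $\theta$ *generic* if its entries are algebraically independent over $\mathbb Q$, that is, if no nonzero polynomial with rational coefficients vanishes at $\theta$. There are only countably many such polynomials, so almost every $\theta$ is generic.

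We use one textbook fact about fields, which follows from the invariance of transcendence degree [17, Ch. VIII, §1].

**(F)** *If $z_1,\dots,z_d\in\mathbb C$ and the field $\mathbb Q(z_1,\dots,z_d)$ contains $d$ algebraically independent numbers, then $z_1,\dots,z_d$ are algebraically independent.*

## 4. Reduction from structural target controllability

The *structural target controllability problem* (STCP) takes a structured pair $(A,B)$ and a set $T\subseteq\{1,\dots,n\}$. It asks whether $\pi_T\langle A|B\rangle=\mathbb R^T$ for some realization.

**Theorem 1.** *For each fixed $N\ge2$, the STCP reduces in polynomial time to each of the following problems: deciding structural reachability, deciding structural overall reachability, computing $\mathrm{gdim}\,\Omega_h$, and computing $\mathrm{gdim}\,\bar\Omega$.*

**Proof.** Take $(A_1,B_1)=(A,B)$. Let $B_2$ be diagonal, with free entries exactly at the diagonal positions outside $T$, and let all other matrices be zero. By (2),
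$$\Omega_h=\Omega=\bar\Omega=\langle A|B\rangle+\mathrm{Im}\,B_2.$$
We have $\mathrm{Im}\,B_2\subseteq\ker\pi_T$, with equality when the free entries of $B_2$ are nonzero. So this subspace is $\mathbb R^n$ for some realization if and only if $\pi_T\langle A|B\rangle=\mathbb R^T$ for some realization. $\square$

## 5. Graph-theoretic upper bound of $\mathrm{gdim}\,\Omega_h$

Let $\mathcal G(A_i)$ be the digraph on $\{1,\dots,n\}$ with an edge $j\to k$ whenever $A_i(k,j)$ is free.

**Definition 2** ([1]). The *cascaded dynamic graph* (CDG) has, for each $i=1,\dots,N$, state vertices $v^i_{jt}$ ($1\le j,t\le n$) and input vertices $u^i_{lt}$ ($1\le l\le m_i$, $0\le t\le n-1$). Its edges are:

- $u^i_{lt}\to v^i_{k,t+1}$, if $B_i(k,l)$ is free;
- $v^i_{jt}\to v^i_{k,t+1}$, if $t<n$ and $A_i(k,j)$ is free;
- $v^i_{jn}\to v^{i+1}_{kn}$, if $i<N$ and $\mathcal G(A_{i+1})$ has a path from $j$ to $k$, possibly of length zero.

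Every edge increases $(i,t)$ lexicographically, so the CDG is acyclic. A *linking* is a family of vertex-disjoint paths, and its *size* is the number of paths.

**Lemma 2.** *Let $Y$ be a set of vertices in a finite acyclic digraph. Give each vertex $v$ a vector label $f(v)$, and suppose that for each $v\notin Y$, the label $f(v)$ lies in the span of the labels of the out-neighbours of $v$. Then any $r$ vertices with linearly independent labels are joined to $Y$ by a linking of size $r$.*

**Proof.** Number the vertices so that all edges go upward, and put a token on each of the $r$ vertices. While some token is outside $Y$, take the lowest occupied vertex $v\notin Y$. Let $H$ be the span of the labels under the other tokens. Since $f(v)\notin H$, some out-neighbour $w$ of $v$ has $f(w)\notin H$. In particular, $w$ is unoccupied. Move the token from $v$ to $w$; the labels under the tokens stay independent.

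Vertices are vacated in increasing order, so $w$, being higher than $v$, has never been vacated either. Thus no vertex is visited twice. The process ends with all tokens in $Y$, and their tracks form the linking. $\square$

**Theorem 2.** *For every realization and all durations, $\dim\Omega_h$ is at most the maximum size of a linking in the CDG from the input vertices to $Y=\{v^N_{1n},\dots,v^N_{nn}\}$. Hence the same bound holds for $\mathrm{gdim}\,\Omega_h$.*

**Proof.** Use the labels
$$f(v^i_{jt})=\Phi_iA_i^{\,n-t}e_j,\qquad f(u^i_{lt})=\Phi_iA_i^{\,n-1-t}B_ie_l.$$
Expanding a column of $B_i$, $A_i$ or $e^{A_{i+1}h_{i+1}}$ in the standard basis gives
$$\begin{aligned}
f(u^i_{lt})&=\sum_k B_i(k,l)\,f(v^i_{k,t+1}),\\
f(v^i_{jt})&=\sum_k A_i(k,j)\,f(v^i_{k,t+1})&&(t<n),\\
f(v^i_{jn})&=\sum_k e^{A_{i+1}h_{i+1}}(k,j)\,f(v^{i+1}_{kn})&&(i<N).
\end{aligned}$$
Every nonzero coefficient corresponds to an edge. In the last line this follows from the exponential series, since $A_{i+1}^p(k,j)\neq0$ requires a walk from $j$ to $k$ in $\mathcal G(A_{i+1})$. By (2), the labels of the input vertices span $\Omega_h$. Choose a basis among them and apply Lemma 2. $\square$

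## 6. Graph-theoretic lower bound of $\mathrm{gdim}\,\bar\Omega$

### 6.1. Temporal stems and their vectors

The digraph $\mathcal G_{\rm sw}$ has, for each $i$, state vertices $v^i_1,\dots,v^i_n$ and input vertices $u^i_1,\dots,u^i_{m_i}$. It has two kinds of edges:

- *weighted edges*, one for each free entry: $v^i_j\to v^i_k$ with weight $A_i(k,j)$, and $u^i_l\to v^i_k$ with weight $B_i(k,l)$;
- *switching edges* $v^i_j\to v^{i'}_j$, for all $j$ and all $i<i'$.

A vertex is *input-reachable* if some path leads to it from an input vertex. No cycle contains a switching edge, so each cycle lies within one subsystem and has length at most $n$.

**Definition 3** ([1]). A *temporal stem* is a path in $\mathcal G_{\rm sw}$ that starts at an input vertex and repeats no vertex. A *temporal cactus configuration* $\mathcal F$ is a vertex-disjoint family of temporal stems and cycles, all of whose vertices are input-reachable. It *covers* $V\subseteq\{1,\dots,n\}$ if, for each $j\in V$, some copy $v^i_j$ is the head of a weighted edge of $\mathcal F$.

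Let $P$ be a temporal stem from $u^{i_0}_l$ to $v^i_k$. Its weighted edges belong, in order, to subsystems $i_0\le i_1\le\dots\le i_r\le i$. Put
$$x_P=A_{i_r}\cdots A_{i_1}B_{i_0}e_l .$$
The entries of $x_P$ are polynomials in $\theta$ with integer coefficients. This vector has two properties.

**(P1)** *$x_P\in W_i$ for every $\theta$.* Indeed, the spaces $W_p$ increase with $p$, and each $W_p$ contains $\mathrm{Im}\,B_p$ and is $A_p$-invariant.

**(P2)** *Suppose that each weighted edge of $P$ has weight $1$, and every other weighted edge with the same tail has weight $0$. Then $x_P=e_k$.* Indeed, each factor then moves a standard basis vector along one edge of $P$, and switching edges do not change the state index.

### 6.2. Nonzero modes are generically reachable

Stems give vectors of $\bar\Omega$ by (P1). The next lemma supplies the vectors for cycles.

**Lemma 3.** *If $\theta$ is generic and $v^i_j$ is input-reachable, then $A_i^ne_j\in W_i$.*

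**Proof.** Let $U_i$ be the span of those $e_k$ for which $v^i_k$ is input-reachable. It is $A_i$-invariant and contains $U_{i-1}+\mathrm{Im}\,B_i$, where $U_0=0$. So $W_i\subseteq U_i$ by induction.

If the lemma fails, the map induced by $A_i$ on $U_i/W_i$ is not nilpotent. It then has a left eigenvector with an eigenvalue $\lambda\in\mathbb C\setminus\{0\}$. In coordinates, this is a nonzero $y\in\mathbb C^n$, with support $S$, such that all vertices of $S^i=\{v^i_k:k\in S\}$ are input-reachable and
$$y^{\mathsf T}W_i=0,\qquad \sum_{k\in S}y_kA_i(k,q)=\lambda y_q\quad(q\in S).\tag{3}$$
Scale $y$ so that one entry is $1$. Write $\theta=(\alpha,\beta)$, where $\alpha$ lists the free entries of $A_i[S,S]$.

*Step 1: $\beta$ is algebraically independent over $K=\mathbb Q(\alpha,y,\lambda)$.* Since $\lambda y_q\ne0$ for $q\in S$, each column of $A_i[S,S]$ contains a free entry. Mark one in each column. By (3), each marked entry is a rational function of $\lambda$, $y$ and the unmarked entries of $\alpha$.

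In the list $\theta$, replace the $|S|$ marked entries by $\lambda$ and the $|S|-1$ entries of $y$ on $S$ other than the one scaled to $1$. The new list still has length $d$, and it generates a field containing all entries of $\theta$. By (F), it is algebraically independent. Its members other than $\beta$ generate $K$, which proves the claim.

*Step 2: a substitution.* Let $P$ be a shortest path from the input vertices to $S^i$, and let $v^i_k$ be its last vertex. By (P1) and (3),
$$y^{\mathsf T}x_P(\alpha,\beta)=0.$$
The left side is a polynomial in $\beta$ with coefficients in $K$. By Step 1 it is the zero polynomial, so we may substitute any values for $\beta$.

Only the last vertex of $P$ lies in $S^i$. Hence every weighted edge leaving an earlier vertex of $P$ has its weight in $\beta$. Set $\beta$ to $1$ on the weighted edges of $P$ and to $0$ elsewhere. Then (P2) gives $x_P=e_k$, so $y_k=0$. This contradicts $k\in S$. $\square$

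### 6.3. The temporal cactus bound

**Theorem 3.** *If a temporal cactus configuration $\mathcal F$ covers $V$, then $\pi_V\bar\Omega=\mathbb R^V$ for every generic $\theta$. In particular, $\mathrm{gdim}\,\bar\Omega\ge|V|$.*

**Proof.** For each $j\in V$, choose a copy $v^i_j$ on $\mathcal F$ and define
$$x_j=\begin{cases}x_P,&\text{if $v^i_j$ is on a stem, where $P$ is the part of that stem up to $v^i_j$},\\[2pt] A_i^{\,n!}e_j,&\text{if $v^i_j$ is on a cycle.}\end{cases}$$
For generic $\theta$, every $x_j$ lies in $W_N=\bar\Omega$, by (P1) and Lemmas 1 and 3. The determinant
$$D(\theta)=\det\,[\pi_Vx_j]_{j\in V}$$
is a polynomial in $\theta$ with integer coefficients.

Evaluate $D$ at the point that gives weight $1$ to the weighted edges of $\mathcal F$ and weight $0$ to all others. No two edges of $\mathcal F$ share a tail, so (P2) gives $x_j=e_j$ for the stem vertices. On a cycle, $A_i$ permutes the corresponding basis vectors cyclically. The length of the cycle divides $n!$, so again $x_j=e_j$.

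Thus $D=1$ at this point, and $D$ is a nonzero polynomial. It therefore vanishes at no generic $\theta$. $\square$

**Remark 1.** Disjointness was used only to ensure that no vertex is the tail of two different weighted edges of $\mathcal F$. Theorem 3 therefore holds, with the same proof, for every family of temporal stems and input-reachable cycles with this weaker property. For instance, two stems may share an initial part and separate at a switching edge.

**Example 1.** Let $n=4$ and $N=3$, and let the only free entries be $B_1(1,1)$, $A_1(2,1)$, $A_2(3,2)$ and $A_3(4,2)$. There are no cycles, and only one edge leaves the input vertices. No single stem covers both $3$ and $4$, so a temporal cactus configuration covers at most three indices. However, the stems
$$(u^1_1,v^1_1,v^1_2,v^2_2,v^2_3)\quad\text{and}\quad(u^1_1,v^1_1,v^1_2,v^3_2,v^3_4)$$
satisfy the condition of Remark 1. They give $\mathrm{gdim}\,\bar\Omega=4$.

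**Remark 2.** Apart from its three theorems, [1] states in Proposition 6 that linkings in the multi-layer dynamic graph bound $\mathrm{gdim}\,\bar\Omega$ from above. We neither use nor reprove that statement, and Example 1 shows that it fails as formulated in the preprint. In the notation used there, every path from an input vertex to $v_{3,0}$ or $v_{4,0}$ passes through $v^1_{1,2}$. A linking into the four terminal vertices thus has size at most $3$. Theorems 1–3 are unaffected.

## 7. Conclusion

The three theorems of [1] have been proved with no additional hypotheses, using linear algebra and the invariance of transcendence degree. The linking bound comes from moving a basis through the cascaded dynamic graph. The cactus bound comes from writing down polynomial vectors that generically lie in $\bar\Omega$, and then substituting the indicator of the configuration. The same substitution gives the bound for the larger class of configurations in Remark 1. We do not determine the exact generic dimensions; by Theorem 1, this is at least as hard as the STCP when $N\ge2$.
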